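# Sharp Confounding-Robust Policy Learning with More Than Two Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logged decisions in healthcare, pricing and recommendation usually involve several actions, and they often depend on information that was not recorded. The marginal sensitivity model limits the influence of this information. With two actions, its sharp bounds have a closed form. With more actions, standard methods apply that formula to each action separately, although a single confounder need not be able to produce all the resulting biases at once. We determine how much this relaxation loses and how hard it is to remove. For any number of actions, any propensities, any outcome distributions and any confounding strength, the identified set contains the relaxation contracted by the factor 2/3 about the observed distribution. This constant is optimal at every confounding strength. In sequential problems the loss compounds: a randomized policy can have worst-case value near one while the relaxation certifies a value near zero for every policy. We show that computing the sharp bound exactly is NP-hard, and we give a fully polynomial approximation scheme based on an explicit linear program. For tabular decision processes with memoryless confounders, the scheme learns a near-optimal policy for the sharp criterion in polynomial time and with polynomially many trajectories.

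**Key words:** offline reinforcement learning, sensitivity analysis, partial identification, robust Markov decision processes

## 1. Introduction

A clinician chooses among several drugs and doses, and a retailer chooses among several prices. Records of such choices are a natural source of data for learning better policies. But the decision maker often knew something that the records omit. In that case the outcomes observed under an action differ from the outcomes that the action would produce if it were imposed.

Sensitivity analysis addresses this by bounding the influence of the missing information. The marginal sensitivity model (MSM) of Tan (2006) lets an unobserved variable change the odds of each action by at most a factor $\Lambda$. The *sharp* value of a policy is its smallest value over all mechanisms that obey this restriction and reproduce the data. For one action, the sharp bound is a combination of a mean and an expected shortfall. For two actions, both bounds can be attained by the same confounder (Dorn and Guo 2023, Dorn et al. 2021).

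With three or more actions, the per-action bounds remain valid but need not be jointly attainable, because the action probabilities must sum to one at every value of the confounder. Bruns-Smith and Zhou (2023) give an example. We are not aware of any earlier bound on the resulting gap, or of an efficient algorithm for the sharp value. The gap can change a decision.

**Example 1 (Three treatments).** Three treatments are used equally often, and each fails in one third of the recorded cases. Let $\Lambda=2$. Each treatment, considered alone, could have a true failure rate of $15/27$. The per-action bounds therefore cannot certify any policy as failing less than half the time. Yet a uniformly random treatment fails with probability at most $13/27$ under every compatible mechanism, by Theorem 1(b) below.

We make three contributions.

1. *A two-thirds law.* In a single decision, the sharp worst-case bias of any policy or contrast is at least two thirds of the bias reported by the per-action bounds. The constant is optimal for every $\Lambda>1$. It improves to $1-O(\max_a p_a)$ when all observed action probabilities $p_a$ are small.
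2. *A separation over long horizons.* For every fixed $\Lambda>1$, deterministic greedy policies computed from the per-action bounds can lose almost all of the attainable worst-case value.
3. *The complexity of sharp policy learning.* Exact evaluation and optimization are NP-hard. Both can be done to accuracy $\epsilon$ in time polynomial in the input size, $\Lambda$ and $1/\epsilon$. In the tabular setting, polynomially many trajectories suffice.

Section 2 defines the identified set and its relaxation. Section 3 compares them. Section 4 describes the algorithm, and Section 5 gives its guarantees and the hardness result. All proofs are in the appendix.

### 1.1. Related Work

We discuss single-stage sensitivity analysis, then sequential problems, and then the tools that we use.

*Sharp bounds under the marginal sensitivity model.* Dorn and Guo (2023) and Dorn et al. (2021) characterize the sharp bounds for binary treatments. Oprescu et al. (2023) learn their conditional versions. Frauen et al. (2023) obtain sharp bounds for a given intervention with more general treatments. Kallus and Zhou (2021) and Hess et al. (2025) build policy objectives for multiple treatments from per-action uncertainty sets. Our subject is the joint identified set of all the actions.

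*Confounded offline reinforcement learning and robust MDPs.* Kallus and Zhou (2020) and Bruns-Smith (2021) study confounders that are redrawn in each period. The closest work is Bruns-Smith and Zhou (2023). They use a state-action rectangular robust MDP (Iyengar 2005), express its Bellman operator through expected shortfall, and observe that it is only a relaxation beyond two actions. Bennett et al. (2024) develop efficient evaluation for uncertainty sets of this type. The exact set is rectangular over states only. Wiesemann et al. (2013) show that randomized policies can be necessary for such sets. We quantify this effect for the MSM.

*Distributions with a constant sum.* Joint attainment of the per-action bounds is an instance of joint mixability (Wang and Wang 2016), for which Haus (2015) proves hardness results. Those results do not apply directly, since the MSM ties the support of each marginal to its probabilities. We also use three standard devices: representing a signal by its distribution of posteriors (Kamenica and Gentzkow 2011), rounding to a vertex with one fractional coordinate (as in Ageev and Sviridenko 2004), and writing a dynamic program as a flow (Martin et al. 1990).

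## 2. Problem Setup and Characterization

### 2.1. A Single Decision with an Unobserved Confounder

There are $K\ge2$ actions and a measurable outcome space $\mathcal Y$. We work within a stratum of the observed covariates. The data determine the probabilities $p_a>0$ of the actions and the laws $P_a$ of the outcome given each action. Write $P=(P_a)_a$.

A *model* consists of an unobserved variable $U$, a probability vector $\pi=\pi(U)$ of true propensities, and outcome laws $M_a(\cdot\mid U)$. It must reproduce the data:
$$\mathbb E[\pi_aM_a(\cdot\mid U)]=p_aP_a\qquad\text{for every }a. \tag{1}$$
Imposing action $a$ produces the law $\bar P_a=\mathbb E[M_a(\cdot\mid U)]$.

**Assumption 1 (Marginal sensitivity model).** For a given $\Lambda>1$, almost surely and for every $a$,
$$\Lambda^{-1}\le\frac{\pi_a}{1-\pi_a}\Big/\frac{p_a}{1-p_a}\le\Lambda .$$

**Definition 1 (Identified set).** $\mathcal I=\mathcal I(p,P)$ is the set of tuples $\bar P=(\bar P_a)_a$ produced by models that satisfy Assumption 1.

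The set $\mathcal I$ contains $P$. It is convex, because a random choice between two models can be made part of $U$.

**Remark 1.** The same $U$ appears for every action. This is the appropriate model for a behavior policy that reads a hidden state. A weaker version of the MSM only bounds the odds of each action given that action's own potential outcome. That version has no coupling between actions, and we do not study it.

### 2.2. The Product Relaxation

Put $\delta=\Lambda-1$ and $\kappa=1/(1+\Lambda)$. For $x\in[0,1]$ define
$$h(x)=1+\delta x,\quad \alpha(x)=\frac{h(x)}{\Lambda},\quad \beta(x)=1+\delta(1-x),\quad l(x)=\frac{x}{\beta(x)},\quad u(x)=\frac{x}{\alpha(x)} .$$
A subscript $a$ means evaluation at $p_a$. Assumption 1 says that $\pi$ lies in the polytope
$$B=\Big\{\pi:\ \sum_a\pi_a=1,\ \ l_a\le\pi_a\le u_a\ \text{ for all }a\Big\}.$$
Equivalently, each weight $W_a=p_a/\pi_a$ lies in $[\alpha_a,\beta_a]$. The standard relaxation is
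$$\mathcal R=\prod_a\mathcal R_a,\qquad \mathcal R_a=\{\text{laws }\bar P_a:\ \alpha_aP_a\le\bar P_a\le\beta_aP_a\}.$$
The following facts are known (Dorn and Guo 2023, Frauen et al. 2023). We include a short proof.

**Proposition 1 (One action at a time).** *We have $\mathcal I\subseteq\mathcal R$. The projection of $\mathcal I$ on coordinate $a$ is $\mathcal R_a$. If $K=2$, then $\mathcal I=\mathcal R$.*

For an integrable real outcome, the relaxation has the closed form (Rockafellar and Uryasev 2000, Dorn et al. 2021)
$$\min_{\bar P_a\in\mathcal R_a}\mathbb E_{\bar P_a}Y=\alpha_a\,\mathbb E_{P_a}Y+(1-\alpha_a)\max_z\big\{z-\kappa^{-1}\mathbb E_{P_a}(z-Y)_+\big\}. \tag{2}$$

### 2.3. Sequential Decisions with Memoryless Confounders

Now let there be periods $t=0,\dots,T-1$, each with at most $S$ observed states, and known rewards $r_t(s,a,s')\in[0,1]$. In each period, $U_t$ is drawn given the current state, independently of the past. The action and the next state then follow a model as in Section 2.1, with the next state as the outcome. This model may depend on $(t,s)$.

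We assume that every state-action pair in every period has probability at least $d_{\min}>0$ in the data. The trajectory law then determines $(p,P)$ at each $(t,s)$, and hence a set $\mathcal I_{t,s}$. Conversely, these local quantities and the initial law determine the trajectory law. The compatible interventional MDPs therefore form exactly the product $\prod_{t,s}\mathcal I_{t,s}$.

A *policy* is a collection $w=(w_t(\cdot\mid s))$ of distributions over actions. Its *sharp value* $V^{\mathcal I}(w)$ is the infimum of its expected total reward over this product. Since the factors can be chosen separately, backward induction gives
$$V^w_t(s)=\inf_{\bar P\in\mathcal I_{t,s}}\sum_{a,s'}w_t(a\mid s)\bar P_a(s')\big[r_t(s,a,s')+V^w_{t+1}(s')\big],\qquad V_T^w=0, \tag{3}$$
and $V^{\mathcal I}(w)$ is the mean of $V_0^w$ under the initial law. Maximizing over $w_t(\cdot\mid s)$ at each step gives the optimal values $V_t^*$. For other families of sets, we define values such as $V^{\mathcal R}(w)$ in the same way.

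## 3. How Much Does the Relaxation Lose?

### 3.1. The Two-Thirds Law

For a set $\mathcal S$ of tuples and $\rho\in[0,1]$, write
$$\rho\cdot\mathcal S=\{P+\rho(\bar P-P):\bar P\in\mathcal S\}$$
for its contraction about the observed laws.

**Theorem 1 (Two-thirds law).**

*(a) For every $K$, $p$, $P$ and $\Lambda>1$,*
$$\tfrac23\cdot\mathcal R\ \subseteq\ \mathcal I\ \subseteq\ \mathcal R .$$

*(b) The constant is optimal for every $\Lambda>1$. If $K=3$, $p$ is uniform, and outcomes are binary with $P_a(0)=\kappa$, then*
$$\max_{\bar P\in\mathcal I}\frac13\sum_a\bar P_a(0)=\kappa\Big(1+\frac{4\delta}9\Big),\qquad \max_{\bar P\in\mathcal R}\frac13\sum_a\bar P_a(0)=\kappa\Big(1+\frac{6\delta}9\Big).$$

*(c) If $\max_ap_a\le1/(4k)$ for an integer $k\ge1$, then $(1-1/k)\cdot\mathcal R\subseteq\mathcal I$ for every $\Lambda$. The order is optimal: for uniform $p$ and $K\ge3$, the best constant valid for all $P$ tends to $1-(K-2)/(K^2-3K+3)\le1-1/K$ as $\Lambda\to\infty$.*

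*Proof sketch.* We first remove the outcomes from the problem. What remains is to choose a distribution on $B$ with mean $p$ that puts every coordinate near the ends of its interval. A minimax theorem gives a least favorable weighting of the actions. A vertex of $B$ has at most one interior coordinate. Together with complementary slackness, this settles every weighting supported on four or more actions. For a weighting on three actions, we construct an explicit confounder with four values.

The theorem supplies a closed-form bound on the other side of the sharp value.

**Corollary 1 (Two-sided bounds).** *For integrable real outcomes and any real coefficients $w_a$, let $v^{\mathcal I}$ and $v^{\mathcal R}$ be the infima of $\sum_aw_a\mathbb E_{\bar P_a}Y$ over the two sets. Let $v^{\rm obs}$ be its value at $P$. Then*
$$v^{\mathcal R}\le v^{\mathcal I}\le\tfrac23v^{\mathcal R}+\tfrac13v^{\rm obs}.$$
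*In the sequential model, $V^{\mathcal R}(w)\le V^{\mathcal I}(w)\le V^{\frac23\cdot\mathcal R}(w)$ for every policy.*

Both statements follow by minimizing over the inclusions in Theorem 1(a). The backup for $\frac23\cdot\mathcal R$ is (2) with $\alpha_a$ replaced by $(1+2\alpha_a)/3$ and with the same quantile level. Both sides can therefore be computed with the robust Bellman operator of Bruns-Smith and Zhou (2023).

### 3.2. The Loss Compounds over Time

**Theorem 2 (Separation).** *Fix $\Lambda>1$ and put $c=2(\kappa\delta/9)^2$. For every $T$ there is a problem with three actions, at most $T+1$ states per period, and total reward in $[0,1]$, such that:*

1. *the uniform policy has $V^{\mathcal I}\ge1-e^{-cT}$;*
2. *every policy has $V^{\mathcal R}\le e^{-cT}$;*
3. *every deterministic policy has $V^{\mathcal I}\le e^{-cT}$.*

Thus the relaxation affects the quality of the learned policy as well as the reported bound. To avoid this loss, we optimize over $\mathcal I$ itself.

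## 4. Method

### 4.1. A Linear Program for the Identified Set

Let $\mathcal Y$ be finite. The only constraint linking the actions is $\sum_a\pi_a=1$. We enforce it by tracking the partial sums of $\pi_a-p_a$ on grids, with a separate scale for each action.

Let $d_a=\min(p_a-l_a,\ u_a-p_a)$, and order the actions so that $d_1\le\dots\le d_K$. For $\epsilon\in(0,1)$, put $G_0=G_K=\{0\}$ and
$$G_a=\Big\{\sigma\in\frac{\epsilon d_a}{2\Lambda}\mathbb Z:\ |\sigma|\le K\Lambda d_a\Big\},\qquad 0<a<K.$$
An *arc* of layer $a$ is a pair $(\sigma,\sigma')\in G_{a-1}\times G_a$ with $p_a+\sigma'-\sigma\in[l_a,u_a]$. For each arc and outcome, introduce a variable $x_a(\sigma,\sigma',y)\ge0$, subject to
$$\begin{aligned}
\sum_{\sigma',y}x_1(0,\sigma',y)&=1,\\
\sum_{\sigma,y}x_a(\sigma,\sigma',y)&=\sum_{\sigma'',y}x_{a+1}(\sigma',\sigma'',y)&&(0<a<K,\ \sigma'\in G_a),\\
\sum_{\sigma,\sigma'}(p_a+\sigma'-\sigma)\,x_a(\sigma,\sigma',y)&=p_aP_a(y)&&(\text{all }a,y).
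\end{aligned}\tag{4}$$
Let $\mathcal I_\epsilon$ be the set of tuples $\bar P_a(y)=\sum_{\sigma,\sigma'}x_a(\sigma,\sigma',y)$ obtained from solutions of (4).

### 4.2. Policy Learning

**Algorithm 1** (Sharp confounding-robust value iteration, with accuracy $\epsilon$).

1. Set $\epsilon'=\epsilon/(8T^2)$ and $\hat V_T=0$. Estimate $(p,P)$ at each $(t,s)$ by empirical frequencies. If a count of some state-action pair is zero, return any policy.
2. For $t=T-1,\dots,0$ and each $s$, form $\mathcal I_{\epsilon'}$ from the estimates and solve
$$\min\Big\{v:\ \bar P\in\mathcal I_{\epsilon'},\ \ v\ge\sum_{s'}\bar P_a(s')\big[r_t(s,a,s')+\hat V_{t+1}(s')\big]\ \text{ for all }a\Big\}.$$
3. Let $\hat V_t(s)$ be the optimum, rounded down to a multiple of $\epsilon'$. Let $\hat w_t(\cdot\mid s)$ be optimal dual multipliers of the $K$ displayed inequalities.

By linear programming duality, $\hat w_t(\cdot\mid s)$ is a probability vector that maximizes the worst-case backup over $\mathcal I_{\epsilon'}$.

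## 5. Analysis and Guarantees

All numerical inputs in this section are rational. The first guarantee does not depend on the smallest propensity.

**Theorem 3 (Approximation of the identified set).** *System (4) has $O(K^3\Lambda^4|\mathcal Y|/\epsilon^2)$ variables and constraints, and*
$$(1-\epsilon)\cdot\mathcal I\subseteq\mathcal I_\epsilon\subseteq\mathcal I .$$

In particular, one linear program computes the sharp worst-case bias $v^{\rm obs}-v^{\mathcal I}$ of any policy or contrast within a factor $1-\epsilon$.

**Theorem 4 (Learning guarantee).** *There is an absolute constant $C$ such that the following holds for $\epsilon,\xi\in(0,1)$. Given*
$$n\ge C\,\frac{\Lambda^2T^4\big(S+\log(TSK/\xi)\big)}{d_{\min}\,\epsilon^2}$$
*independent trajectories, Algorithm 1 returns a policy with*
$$V^{\mathcal I}(\hat w)\ge\max_wV^{\mathcal I}(w)-\epsilon$$
*with probability at least $1-\xi$. Its running time is polynomial in the input size, $\Lambda$ and $1/\epsilon$.*

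We do not claim that this sample size is optimal. The polynomial dependence of the running time on $1/\epsilon$, however, cannot be replaced by a polynomial in $\log(1/\epsilon)$ for known $(p,P)$, unless P $=$ NP.

**Theorem 5 (Exact computation is hard).** *Fix any rational $\Lambda>1$. For a single decision with known $(p,P)$, it is NP-hard to decide whether the sharp value of the uniform policy is at most a given rational number. The same holds for the optimal sharp value. Both problems remain hard when every $P_a$ has two support points and every $p_a\ge1/(2K)$.*

## 6. Conclusion

With more than two actions, the per-action bounds overstate the worst-case bias of a single decision by a factor of at most $3/2$, and this factor is attained. Over many periods, the discrepancy can approach the full range of the value. The sharp criterion is hard to compute exactly, but it can be approximated and optimized efficiently. Optimal sample complexity and extensions to function approximation remain open.

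---

*Contents of the appendix*

- Appendix A reduces the problem to distributions of propensities.
- Appendix B proves Theorems 1 and 2.
- Appendix C proves Theorems 3 and 4.
- Appendix D proves Theorem 5.

## Appendix A: From Outcomes to Propensities

We use the following identities, with all functions evaluated at $x$ unless shown otherwise:
$$\beta+h=1+\Lambda,\qquad \beta-1=\Lambda(1-\alpha),\qquad u(x)+l(1-x)=1,$$
$$x-l=\frac{\delta x(1-x)}{\beta},\qquad u-x=\frac{\delta x(1-x)}{h}. \tag{5}$$
In particular, $1-\alpha=\kappa(\beta-\alpha)$ and $\kappa(\beta-1)=(1-\kappa)(1-\alpha)$. With $\theta_a=\kappa h_a$, we also have
$$\theta_au_a=(1-\kappa)p_a,\qquad(1-\theta_a)l_a=\kappa p_a. \tag{6}$$

Since $l(x)/x$ is increasing, $l$ is superadditive. The interval $[\alpha(x),\beta(x)]$ shrinks as $x$ grows. This gives a *pooling rule*: if a group of actions with total observed probability $x$ receives a total propensity in $[l(x),u(x)]$, then dividing it in proportion to the $p_a$ satisfies each action's constraint.

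**Definition 2 (Designs).** A *design* is a finitely valued $U$ together with $\pi(U)\in B$ such that $\mathbb E\pi=p$. It *reaches* $r\in[0,1]$ at action $a$ if some *test* $\varphi(U)\in[0,1]$ satisfies
$$\mathbb E[\pi_a\varphi]=\kappa p_a,\qquad \mathbb E\varphi\ge\kappa+r\kappa(\beta_a-1).$$

We can always make the inequality an equality, by mixing $\varphi$ with the constant test $\kappa$. Write $\mathbb E_a[f]=\mathbb E[\pi_af]/p_a$. Then $\mathbb E_a[W_af]=\mathbb E[f]$.

**Lemma 1 (Constructing outcomes).** *If a design reaches $r_a$ at each action $a$, then $\big(P_a+r_a(\bar P_a-P_a)\big)_a\in\mathcal I$ for every $\bar P\in\mathcal R$.*

*Proof.* Write $d\bar P_a/dP_a=\alpha_a+(\beta_a-\alpha_a)g$. Then $0\le g\le1$ and $\int g\,dP_a=\kappa$. Define the probability laws $N^1=gP_a/\kappa$ and $N^0=(1-g)P_a/(1-\kappa)$. They satisfy
$$P_a=\kappa N^1+(1-\kappa)N^0,\qquad \bar P_a-P_a=\kappa(\beta_a-1)(N^1-N^0).$$
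Take a test $\varphi$ with equality, and set $M_a=\varphi N^1+(1-\varphi)N^0$. The first test condition gives (1). The second gives $\mathbb EM_a=P_a+r_a(\bar P_a-P_a)$. ∎

For $x\in[l_a,u_a]$ define
$$\ell_a(x)=\frac{x}{p_a}\cdot\frac{(\beta_a-p_a/x)(p_a/x-\alpha_a)}{(\beta_a-1)(1-\alpha_a)} .$$

**Lemma 2 (Two tests).** *Fix a design and an action $a$.*

*(i) The design reaches $1-\mathbb E\ell_a(\pi_a)$ at $a$. The function $\ell_a$ vanishes at $l_a$ and $u_a$, and $0\le\ell_a\le1/(1-p_a)$.*

*(ii) For an event $F$ with $0<\mathbb P(F)<1$, let $W_F=\mathbb E_a[W_a\mid F]$. If $r\in[0,1]$ satisfies*
$$W_F\ge1+r(\beta_a-1)\quad\text{and}\quad W_{F^c}\le1-r(1-\alpha_a),$$
*then the design reaches $r$ at $a$.*

*Proof.* We drop the subscript from $W,\alpha,\beta$.

(i) Take $\varphi=(W-\alpha)/(\beta-\alpha)$. Since $\mathbb E_aW=1$, we have $\mathbb E_a\varphi=\kappa$ and
$$\mathbb E\varphi=\mathbb E_a[W\varphi]=\kappa+\frac{\operatorname{Var}_aW}{\beta-\alpha}.$$
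Moreover,
$$\operatorname{Var}_aW=(\beta-1)(1-\alpha)-\mathbb E_a[(\beta-W)(W-\alpha)]=(\beta-1)(1-\alpha)\big(1-\mathbb E\ell_a(\pi_a)\big).$$
This proves the first claim, with equality for this test.

For the upper bound, write $p_a/x=1+(1-p_a)v$. Then
$$\ell_a(x)=\frac x{p_a}\Big(1+v-\frac{\Lambda v^2}{\delta^2}\Big)\le\frac x{p_a}(1+v)=\frac{1-x}{1-p_a}.$$

(ii) Let $f=\mathbb E_a1_F$. If $f\ge\kappa$, take $\varphi=(\kappa/f)1_F$, so that $\mathbb E\varphi=\kappa W_F$. Otherwise take $1-\varphi=\frac{1-\kappa}{1-f}1_{F^c}$, so that
$$\mathbb E\varphi=1-(1-\kappa)W_{F^c}\ge\kappa+r\kappa(\beta-1).$$
In both cases $\mathbb E_a\varphi=\kappa$. ∎

*Proof of Proposition 1.* We have $\bar P_a=\mathbb E_a[W_aM_a]$ and $P_a=\mathbb E_a[M_a]$, so $\mathcal I\subseteq\mathcal R$.

Next let $\pi_a=u_a$ with probability $\theta_a$, and let $\pi_a=l_a$ otherwise. By (6), its mean is $p_a$. The remaining propensity is $l(1-p_a)$ or $u(1-p_a)$, and we divide it by the pooling rule. By Lemma 2(i), this design reaches $1$ at $a$. If $K=2$, it reaches $1$ at both actions. Apply Lemma 1. ∎

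## Appendix B: Proofs for Section 3

### B.1. Reduction to a Few Actions

Let $\mathcal C\subseteq[0,1]^K$ be the set of vectors $r$ for which some design reaches $r_a$ at every $a$. Mixing designs shows that $\mathcal C$ is convex.

It is also compact. Given a design and its tests, draw bits $z_a$ with conditional means $\varphi_a(U)$. Replace $U$ by $z\in\{0,1\}^K$, replace $\pi$ by $\mathbb E[\pi\mid z]\in B$, and use the tests $z_a$. All the relevant expectations are unchanged. Thus $\mathcal C$ is a projection of a compact subset of a fixed finite-dimensional space.

**Lemma 3 (Small supports suffice).** *Let $k\ge1$ be an integer. Suppose that for every probability vector $w$ supported on at most $k$ actions, some $r\in\mathcal C$ has $\langle w,r\rangle\ge1-1/k$. Then one design reaches $1-1/k$ at every action.*

*Proof.* Let $\rho=\max_{r\in\mathcal C}\min_ar_a$, and suppose that $\rho<1-1/k$. By the minimax theorem, some probability vector $w$ satisfies $\langle w,r\rangle\le\rho$ for all $r\in\mathcal C$. By hypothesis, its support $J$ has at least $k+1$ elements. Hence $\sum_{a\in J}(1-p_a)\ge k$.

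Take a design that reaches $\rho$ at every action. Given $U$, draw a vertex $\pi'$ of $B$ with conditional mean $\pi(U)$. The pair $(U,\pi')$, with propensities $\pi'$, is a new design. The old tests show that it still reaches $\rho$ at every action.

Put $\lambda_a=\mathbb E\ell_a(\pi'_a)$. A vertex of $B$ has at most one coordinate in the interior of its interval. Lemma 2(i) therefore gives
$$\sum_a(1-p_a)\lambda_a\le1 .$$
So some $a\in J$ has $\lambda_a\le1/k$. Using the better of the two tests at each action, we find that the vector $r_a=\max(\rho,1-\lambda_a)$ lies in $\mathcal C$. It has $\langle w,r\rangle>\rho$, a contradiction. ∎

### B.2. A Confounder for Three Actions

**Lemma 4.** *Let $K\ge3$, and label any three actions $1,2,3$. There are numbers $\lambda_1,\lambda_2\in[0,1/4]$ and a design that reaches $1-\lambda_1$, $1-\lambda_2$ and $\lambda_1+\lambda_2$ at these actions, respectively.*

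*Proof.* **Step 1: pool the other actions.** Treat actions $3,\dots,K$ as one action $0$, with probability $p_0=q=1-p_1-p_2$. For $\{a,b,c\}=\{0,1,2\}$, define $\pi^{ab}$ by
$$\pi^{ab}_a=u_a,\qquad\pi^{ab}_b=l_b,\qquad\pi^{ab}_c=1-u_a-l_b=\frac{\Lambda p_c}{h_a\beta_b}.$$
At this point $W_c=h_a\beta_b/\Lambda$. Using $\beta_b=h_c+\delta p_a=\Lambda-\delta p_b$ and $\beta_c=h_a+\delta p_b$, we obtain
$$W_c-\alpha_c=\frac{\delta p_a(1+\beta_b)}\Lambda>0,\qquad \beta_c-W_c=\frac{\delta p_b(\Lambda+h_a)}\Lambda>0 .$$
So $\pi^{ab}$ is feasible, and
$$\ell_c(\pi^{ab}_c)=\frac{p_ap_b}{(p_a+p_b)^2}\cdot\frac{(1+\beta_b)(\Lambda+h_a)}{h_a\beta_b}. \tag{7}$$

**Step 2: choose four of these points.** Let $\sigma=\beta_1+\beta_2=\Lambda+h_0$. Give $\pi^{ab}$ the weight
$$\mu_{ab}=\frac{n_{ab}\,h_a\beta_b}{\Lambda(1+\beta_b)},\qquad n_{12}=n_{21}=1,\quad n_{01}=\frac{\beta_2-1}{\sigma},\quad n_{02}=\frac{\beta_1-1}{\sigma},$$
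and give the other two points weight zero. For $i=a,b,c$, the quantity $\mu_{ab}\pi_i^{ab}/p_i$ equals $n_{ab}/(1+\beta_b)$ times $\beta_b$, $h_a/\Lambda$ and $1$, respectively.

For action $1$, these quantities sum to
$$\frac{\beta_2+n_{02}}{1+\beta_2}+\frac{h_2+n_{01}h_0}{\Lambda(1+\beta_1)}=\Big(1-\frac1\sigma\Big)+\frac1\sigma=1,$$
where we used $h_2=\Lambda-(\beta_2-1)$ and $h_0=\sigma-\Lambda$. Action $2$ is symmetric. For action $0$, they sum to
$$\frac{1+n_{01}\beta_1}{1+\beta_1}+\frac{1+n_{02}\beta_2}{1+\beta_2}=\frac{\beta_2}\sigma+\frac{\beta_1}\sigma=1 .$$
Thus $\sum\mu_{ab}\pi^{ab}=(p_0,p_1,p_2)$. Summing the coordinates gives $\sum\mu_{ab}=1$, so we have a design for the pooled problem.

Action $1$ is interior only at $\pi^{02}$, and action $2$ only at $\pi^{01}$. By (7) and Lemma 2(i), the design reaches $1-\lambda_1$ and $1-\lambda_2$ at these actions, where
$$\lambda_1=\frac\delta\Lambda\cdot\frac{qp_2}{q+p_2},\qquad\lambda_2=\frac\delta\Lambda\cdot\frac{p_1q}{p_1+q}.$$
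Each is at most $1/4$, and $\lambda_1+\lambda_2\le p_1+p_2=1-q$.

**Step 3: the pooled action.** Let $F$ be the event that the point is $\pi^{12}$ or $\pi^{21}$. On $F^c$ we have $W_0=\alpha_0$. Put
$$f=\mathbb E_01_F=\frac1{1+\beta_1}+\frac1{1+\beta_2},\qquad \rho=\frac{1-f}{\Lambda f}.$$
From $\mathbb E_0W_0=1$ we get
$$\mathbb E_0[W_0\mid F]=1+\rho(\beta_0-1). \tag{8}$$
In particular, $\rho\le1$. With $x=p_1+q$ and $y=q+p_2$,
$$\rho=\frac{\beta_1\beta_2-1}{\Lambda(\beta_1+\beta_2+2)}=\frac\delta\Lambda\cdot\frac{x+y+\delta xy}{4+\delta(x+y)}\ \ge\ \frac\delta\Lambda\cdot\frac{xy}{x+y}\ \ge\ \lambda_1+\lambda_2 .$$
The first inequality is $(x+y)^2\ge4xy$. The second holds because $(x,y)\mapsto xy/(x+y)$ is concave and homogeneous, hence superadditive, and $(x,y)=(p_1,q)+(q,p_2)$.

It remains to divide $\pi_0$ so that the design reaches $\min(\rho,1-q)$ at action $3$. If $K=3$, this follows from (8) and Lemma 2(ii).

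**Step 4: undo the pooling when $K>3$.** Treat actions $4,\dots,K$ as one action $*$, with $p_*=q-p_3$. We will divide its propensity by the pooling rule. Set
$$\pi_3=\zeta\,\frac{p_3}q\,\pi_0,\qquad\pi_*=\pi_0-\pi_3,$$
where $\zeta$ equals a constant $\zeta_-\in[\beta_0/\beta_3,\,1]$ on $F$, and a constant $\zeta_+\in[1,\,h_0/h_3]$ on $F^c$. Then $W_3=W_0/\zeta$ lies in $[\alpha_3,\beta_3]$.

Also $W_*=W_0/\zeta_*$, where $\zeta_*=(q-\zeta p_3)/p_*$. We check its constraint on each event.

- On $F$ we have $\zeta_*\in[1,\Lambda/\beta_3]$. Hence $W_*\le\beta_0\le\beta_*$. Also $W_*\ge h_0\beta_3/\Lambda^2\ge\alpha_*$, because $h_0\beta_3=\Lambda h_*+\delta p_3(\Lambda-h_0)$.
- On $F^c$ we have $\zeta_*\in[1/h_3,1]$ and $W_0=\alpha_0$. Hence $\alpha_*\le\alpha_0\le W_*\le h_3\le\beta_*$.

The means are correct exactly when $f\zeta_-+(1-f)\zeta_+=1$. Start from $\zeta_-=\zeta_+=1$, and move along this line until one constant reaches the other end of its interval. We now apply Lemma 2(ii) to action $3$.

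Suppose first that $\zeta_+=h_0/h_3$. Then $W_{F^c}=\alpha_3$. Put $f_3=\mathbb E_31_F=f\zeta_-\le f$. As in (8),
$$W_F=1+\frac{1-f_3}{\Lambda f_3}(\beta_3-1)\ge1+\rho(\beta_3-1).$$

Suppose instead that $\zeta_-=\beta_0/\beta_3$. Then (8) gives
$$W_F=(1-\rho)\frac{\beta_3}{\beta_0}+\rho\beta_3\ge1+\rho(\beta_3-1).$$
Also
$$W_{F^c}\le\alpha_0=1-(1-q)\frac\delta\Lambda\le1-(1-q)(1-\alpha_3).$$

In both cases the design reaches $\min(\rho,1-q)\ge\lambda_1+\lambda_2$ at action $3$. ∎

*Proof of Theorem 1(a).* By Proposition 1, we may assume $K\ge3$. Consider a probability vector supported on at most three actions, labeled so that $w_1\ge w_2\ge w_3\ge0$. The design of Lemma 4 gives $r\in\mathcal C$ with
$$1-\langle w,r\rangle=w_3+(w_1-w_3)\lambda_1+(w_2-w_3)\lambda_2\le\frac{1+w_3}4\le\frac13 .$$
Apply Lemma 3 with $k=3$, and then Lemma 1. ∎

### B.3. Small Propensities

*Proof of the inclusion in Theorem 1(c).* By Lemmas 1–3, it suffices to construct, for each set $J$ of at most $k$ actions, a design with $\pi_a\in\{l_a,u_a\}$ for all $a\in J$.

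Let $q=\sum_{b\notin J}p_b\ge3/4$. For bits $z_a$ with means $\theta_a$, set
$$\pi_a=l_a+(u_a-l_a)z_a\quad(a\in J),\qquad D=\sum_{a\in J}(\pi_a-p_a),\qquad\pi_b=p_b\Big(1-\frac Dq\Big)\quad(b\notin J).$$
The coordinates sum to one and have the right means. It remains to choose the joint law of the bits so that each $\pi_b$ is feasible.

By (5), both $u_b-p_b$ and $p_b-l_b$ are at least $3p_b\delta/(4\Lambda)$. So $\pi_b\le u_b$ whenever $D\ge-9\delta/(16\Lambda)$, and $\pi_b\ge l_b$ whenever $D\le9\delta/(16\Lambda)$. Since $l_a\ge p_a/\Lambda$, we always have $D\ge-\delta/(4\Lambda)$. Only the lower bounds need attention.

If $\sum_J\theta_a\le1$, make the events $\{z_a=1\}$ disjoint. When none occurs, $D\le0$. When $z_a=1$, superadditivity of $l$ gives
$$q-D=l(1-p_a)-\sum_{b\in J\setminus\{a\}}l_b\ge l(q),$$
and therefore $\pi_b\ge l_b$ for $b\notin J$.

If $\sum_J\theta_a>1$, then $k+\delta/4>2+\delta$, which implies $1+\Lambda\le4k/3$. Consequently
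$$u_a-l_a\le(\Lambda-\Lambda^{-1})p_a\le\frac{\delta}{3\Lambda}.$$
Write $(\theta_a)_{a\in J}$ as the mean of a random vertex of the polytope $\{z\in[0,1]^J:D=0\}$. This vertex has at most one fractional coordinate. Round that coordinate without bias. Then $|D|\le\delta/(3\Lambda)$, which suffices. ∎

### B.4. Optimality and Separation

*Proof of Theorem 1(b) and the rest of (c).* Let $p$ be uniform, and drop the action subscripts from $l,u,h,\beta,\ell$. All vertices of $B$ are permutations of one vector. Suppose this vector has an interior coordinate $m$, as it does in the cases below. By Lemma 2(i), the uniform design on the vertices reaches
$$\rho_K=1-\ell(m)/K$$
at every action.

Now take binary outcomes with $P_a(0)=\kappa$. In any model, $\varphi_a=M_a(0\mid U)$ satisfies $\mathbb E[\pi_a\varphi_a]=\kappa/K$. Since $\varphi_a\le\pi_a\varphi_a/m+(1-\pi_a/m)_+$,
$$\sum_a\bar P_a(0)\le\frac\kappa m+\max_{\pi\in B}\sum_a\Big(1-\frac{\pi_a}m\Big)_+ .$$
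The maximized function is convex and symmetric, so every vertex attains the maximum. The tests of Lemma 2(i) equal $1$ at $l$ and $0$ at $u$. Hence the uniform vertex design with these tests attains equality. It follows that
$$\max_{\bar P\in\mathcal I}\frac1K\sum_a\bar P_a(0)=\kappa+\rho_K\kappa(\beta-1).$$
The maximum over $\mathcal R$ is $\kappa\beta$. So $\rho_K$ is the best constant for uniform $p$.

For $K=3$, we have $1+\beta=2h$ and $\Lambda+h=2\beta$. Formula (7) gives $\ell(m)=1$, so $\rho_3=2/3$. Since $\beta-1=2\delta/3$, this proves (b).

For $K\ge3$ and $\Lambda\to\infty$, we have $l\sim1/((K-1)\Lambda)$ and $1-u\sim(K-1)/\Lambda$. The interior coordinate is then $m=1-u-(K-2)l$, and $m/l\to K^2-3K+3$. The definition of $\ell$ gives
$$\ell(m)\longrightarrow\frac{1-(K^2-3K+3)^{-1}}{1-1/K}=\frac{K(K-2)}{K^2-3K+3}. \qquad ∎$$

*Proof of Theorem 2.* The state counts failures so far. In the data, the three actions are uniform, and each causes a failure with probability $\kappa$. The only reward is $1$, paid in the last period if the total number of failures is at most $\kappa(1+5\delta/9)T$.

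Under the uniform policy, Theorem 1(b) bounds the conditional probability of each failure by $\kappa(1+4\delta/9)$ in every compatible MDP. The number of failures is thus stochastically dominated by a binomial variable with this parameter. Hoeffding's inequality gives the first claim.

The relaxation allows all actions to fail with probability $\kappa(1+6\delta/9)$ at every state. Hoeffding's inequality gives the second claim.

For a deterministic policy, Proposition 1 allows this failure probability for the one action chosen at each $(t,s)$. This gives the third claim. ∎

## Appendix C: Proofs of the Algorithmic Guarantees

**Lemma 5 (Moving away from the boundary).** *Let $\bar P\in\mathcal I$ and $\eta\in(0,1)$. Some model with propensities in $p+(1-\eta)(B-p)$ produces $P+\rho(\bar P-P)$, where*
$$\rho=\frac{1-\eta}{1+\eta\delta}\ge1-\eta\Lambda .$$

*Proof.* Take a model that produces $\bar P$, and replace $\pi$ by $(1-\eta)\pi+\eta p$. The observed outcome laws become
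$$P'_a=(1-\eta)P_a+\eta\bar P_a\le(1+\eta\delta)P_a .$$
Use this mechanism with probability $\gamma=1/(1+\eta\delta)$. Otherwise use propensities $p$ and outcome laws $(P_a-\gamma P_a')/(1-\gamma)$. The mixture satisfies (1). Its interventional laws are $\gamma\bar P_a+P_a-\gamma P_a'=P_a+\rho(\bar P_a-P_a)$. ∎

*Proof of Theorem 3.* Each grid has at most $4K\Lambda^2/\epsilon+1$ points, which gives the size bound.

A solution of (4), summed over $y$, is a unit flow through the layers. Decompose it into paths, and let $U=(\sigma_0,\dots,\sigma_K)$ be the resulting random path. Put $\pi_a=p_a+\sigma_a-\sigma_{a-1}$, so that $\pi\in B$. Let $M_a(y\mid U)$ be proportional to $x_a(\sigma_{a-1},\sigma_a,y)$. The last line of (4) is then (1). Hence $\mathcal I_\epsilon\subseteq\mathcal I$.

Conversely, let $\bar P\in\mathcal I$, and apply Lemma 5 with $\eta=\epsilon/\Lambda$. In the resulting model, $\pi_a$ is at distance at least $\eta d_a$ from both ends of its interval. By (5), $|\pi_a-p_a|\le\Lambda d_a$. The partial sums $\sigma_a=\sum_{b\le a}(\pi_b-p_b)$ therefore satisfy $|\sigma_a|\le a\Lambda d_a$.

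For $0<a<K$, round $\sigma_a$ without bias to a neighboring multiple of $\eta d_a/2$. The result $\sigma_a'$ lies in $G_a$. Keep $\sigma_0'=\sigma_K'=0$. Since the $d_a$ are nondecreasing, $\pi'_a=p_a+\sigma'_a-\sigma'_{a-1}$ differs from $\pi_a$ by at most $\eta d_a$. So every pair $(\sigma'_{a-1},\sigma'_a)$ is an arc.

Draw $Y_a\sim M_a(\cdot\mid U)$ independently of the rounding, and let $x_a$ be the joint law of $(\sigma'_{a-1},\sigma'_a,Y_a)$. Because $\mathbb E[\pi'\mid U]=\pi$, this solves (4). Thus $P+\rho(\bar P-P)\in\mathcal I_\epsilon$ for some $\rho\ge1-\epsilon$. Finally, $\mathcal I_\epsilon$ is convex, and it contains $P$ through the zero path. So it contains $P+(1-\epsilon)(\bar P-P)$. ∎

We measure the distance between two tuples by the largest total variation distance between corresponding coordinates.

**Lemma 6 (Stability).** *Suppose that $|\log(p'_a/p_a)|\le\eta$ and $\operatorname{TV}(P_a,P_a')\le\eta$ for all $a$, where $0<\eta\le1/2$. Then the Hausdorff distance between $\mathcal I(p,P)$ and $\mathcal I(p',P')$ is at most $6\Lambda\eta$.*

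*Proof.* By symmetry, it suffices to transform a model for $(p,P)$ into a model for $(p',P')$. We do so in three steps.

First, pass the outcome of action $a$ through the kernel of a maximal coupling of $P_a$ and $P_a'$. The observed laws become $P'$. Since $\bar P_a\le\Lambda P_a$, the interventional laws move by at most $\Lambda\eta$.

Second, let $Q_a$ be the law of $U$ given action $a$. Keep these laws and the outcome kernels, but draw the action from $p'$. The observed outcome laws stay the same. The law of $U$, and hence each interventional law, moves by at most $\operatorname{TV}(p,p')\le\eta$. The odds ratio in Assumption 1 is the density of $Q_a$ with respect to $\sum_{b\ne a}p_bQ_b/(1-p_a)$. It changes by a factor of at most $e^{2\eta}$. So the new model satisfies the MSM at level $\Lambda'=\Lambda e^{2\eta}$.

Third, put $\delta'=\Lambda'-1$, and apply Lemma 5 at level $\Lambda'$ with $\eta'=1-\delta/\delta'$. By (5), the resulting propensities satisfy the MSM at level $\Lambda$. At level $\Lambda'$, each interventional law is within $\delta'/\Lambda'$ of its observed law. So this step moves it by at most
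$$\eta'\Lambda'\cdot\frac{\delta'}{\Lambda'}=\Lambda'-\Lambda\le4\Lambda\eta .$$
The three movements sum to at most $6\Lambda\eta$. ∎

*Proof of Theorem 4.* Put $\eta=\epsilon/(24\Lambda T^2)$. For $C$ large enough, Chernoff bounds show that, with probability at least $1-\xi/2$, every count of a triple $(t,s,a)$ is within a factor $e^{\eta/2}$ of its mean. On this event, $|\log(\hat p_a/p_a)|\le\eta$ at every $(t,s)$, and every count is at least $nd_{\min}/2$.

Given such a count, the corresponding next states are independent draws from $P_a$. Apply Hoeffding's inequality with a union bound over the at most $2^S$ sets of next states and over all triples. With total probability at least $1-\xi$, we also obtain $\operatorname{TV}(\hat P_a,P_a)\le\eta$ everywhere.

By Lemma 6 and Theorem 3, the set used by the algorithm is then within Hausdorff distance $6\Lambda\eta+\epsilon'$ of $\mathcal I_{t,s}$. The true targets $r_t+V^*_{t+1}$ and $r_t+V^{\hat w}_{t+1}$ take values in $[0,T]$. So changing the set, and then rounding, changes either backup by at most $T(6\Lambda\eta+2\epsilon')$. All backups are nonexpansive in the supremum norm. Backward induction gives
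$$\|\hat V_0-V_0^*\|_\infty,\ \ \|\hat V_0-V_0^{\hat w}\|_\infty\ \le\ T^2(6\Lambda\eta+2\epsilon')=\epsilon/2 .$$
This proves the guarantee.

The algorithm solves at most $TS$ linear programs of polynomial size. Rounding $\hat V_t$ keeps the bit length of their coefficients polynomial. ∎

## Appendix D: Proof of Theorem 5

We reduce from SUBSET SUM (Karp 1972). The input consists of positive integers $n_1,\dots,n_m$ with sum $N$, and a target $b$ with $0<b<N$. By appending copies of $b+1$, which cannot occur in a solution, we may assume that $m\delta$ is an integer.

**The instance.** Put
$$j=m+1,\qquad K=2m+2+m\delta,\qquad n_{m+1}=-b,\qquad n_{m+2}=b-N .$$
Call the first $m+2$ actions *active*. Set $n_a=0$ for the other actions, of which there are $m+m\delta\ge j$. The $n_a$ sum to zero. A nonempty proper subset of the active actions with sum zero must contain exactly one of the two negative numbers. So such a subset exists if and only if the SUBSET SUM instance has a solution.

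For a small $\omega>0$, let $p_a=1/K+\omega n_a$. Under $P_a$, the outcome is $0$ with probability $\kappa$ and $1/h_a$ otherwise. The smallest mean in $\mathcal R_a$ is then $(1-\kappa\beta_a)/h_a=\kappa$ for every action.

Below, the implied constants in $O(\cdot)$, and the reciprocals of those in $\Omega(\cdot)$, are bounded by a fixed polynomial in $K$ and $N$ that depends only on $\Lambda$. All estimates hold when $1/\omega$ exceeds such a polynomial.

For $z\in\{0,1\}^K$, define
$$\pi_a^z=l_a+(u_a-l_a)z_a,\qquad D(z)=\sum_a\pi^z_a-1 .$$
Our choice of $K$ gives $\kappa h(1/K)=j/K$. By (6), at $\omega=0$ we therefore have $D(z)=(|z|-j)\big(u(1/K)-l(1/K)\big)$. Taylor expansion and $\sum_an_a=0$ give
$$|D(z)|=\Omega(1)\ \text{ if }|z|\ne j,\qquad D(z)=c\,\omega\langle n,z\rangle+O(\omega^2)\ \text{ if }|z|=j. \tag{9}$$
Here $c=u'(1/K)-l'(1/K)=\Lambda\big(h(1/K)^{-2}-\beta(1/K)^{-2}\big)$. It is positive and $\Omega(1)$, because $K\ge5$.

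**If there is no solution.** Consider any model. Draw an outcome from each $M_a(\cdot\mid U)$, and let $z_a$ indicate that it is nonzero. Put $e_a=\mathbb Ez_a-\theta_a$. The interventional mean of action $a$ is $\kappa+e_a/h_a$. By (1) and (6),
$$\mathbb E[(u_a-\pi_a)z_a]=u_ae_a,\qquad\mathbb E[(\pi_a-l_a)(1-z_a)]=l_ae_a .$$
Thus $e_a\ge0$ and $\mathbb E|\pi_a^z-\pi_a|\le2e_a$. Summing over $a$ gives $\mathbb E|D(z)|\le2\sum_ae_a$.

If $z_1=1$ and $|z|=j$, the support of $z$ meets the $j+1$ active actions in a nonempty proper subset. Then $|\langle n,z\rangle|\ge1$. By (9), $|D(z)|=\Omega(\omega)$ whenever $z_1=1$. This event has probability at least $\theta_1\ge\kappa$. Hence the sharp value of the uniform policy is at least $\kappa+\Omega(\omega)$.

**If there is a solution.** Split the active actions into two nonempty sets of sum zero. Each has at most $j$ elements. Choose each set with probability $j/K$, and choose the empty set with the remaining probability $1-2j/K$. Complete the chosen set to size $j$ with uniformly random inactive actions. This defines a law $\nu_0$ on vectors with $|z|=j$ and $\langle n,z\rangle=0$. Every active coordinate has mean $j/K$. By symmetry and $|z|=j$, so does every inactive coordinate.

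We need the means to be $\theta_a=j/K+\omega\kappa\delta n_a$. Put $\omega_0=1/(KN)$. The vector $(j/K+\omega_0\kappa\delta n_a)_a$ lies in $[0,1]^K$ and has the integer sum $j$. It is therefore the mean of some law $\nu_1$ on $\{z:|z|=j\}$. Let
$$\nu=(1-\omega/\omega_0)\nu_0+(\omega/\omega_0)\nu_1 .$$
Then $\mathbb E_\nu\pi^z=p$ and $\mathbb E_\nu D=0$. By (9), $|D|=O(\omega)$ on the support of $\nu$, and $\mathbb E_\nu|D|=O(\omega^2)$.

We next repair the sum constraint. Let $d=\min_ad_a$, which is $\Omega(1)$ by (5). Define
$$g(z)=1+\frac{|D(z)|}d,\qquad \pi(z)=p+\frac{\pi^z-p-D(z)\,p}{g(z)} .$$
The coordinates of $\pi(z)$ sum to one. The $a$th coordinate of the numerator lies between $-g(z)(p_a-l_a)$ and $g(z)(u_a-p_a)$. Hence $\pi(z)\in B$.

Draw $z$ with probability proportional to $g(z)\nu(z)$. Then $\mathbb E\pi=p$, so this is a design. We have $1\le g\le2$ and $|\pi_a(z)-\pi_a^z|=O(|D(z)|)$. The function $\ell_a$ is $O(1)$-Lipschitz and vanishes at $\pi_a^z$. So $\mathbb E\ell_a(\pi_a)=O(\omega^2)$ for every $a$.

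By Lemmas 1 and 2(i), a single model gives every action a mean of at most $\kappa+O(\omega^2)$. Hence every policy has sharp value at most $\kappa+O(\omega^2)$.

**Conclusion.** Take $\omega=(KN)^{-2L}$ for a sufficiently large integer $L$ that depends only on $\Lambda$. The instance then has polynomial bit length, and every $p_a\ge1/(2K)$. The rational threshold $\kappa+\omega^{3/2}$ separates the two cases, both for the uniform policy and for the optimal policy. ∎
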